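# Narrow paths: exact low-rank PCA on graphs of small width

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Path PCA seeks the leading principal component among vectors supported on a path of a directed acyclic graph with $p$ vertices. In ordinary sparse PCA, a covariance of rank $r$ leaves only $O(p^r)$ candidate supports, so the problem is exactly solvable at every fixed rank. We determine how this count changes under path constraints.

On graphs of treewidth $w$, the worst-case number of candidate paths is $p^{\Theta(r\log w)}$. On graphs with $k$ layers of bounded size it is $k^{\Theta(r)}$, with an exponent that does not depend on the layer size. Both upper bounds give exact algorithms. The difference is also computational: rank-two Graph Path PCA is fixed-parameter tractable in pathwidth and W[1]-hard in treewidth.

The main tool is a counting principle for dynamic programs with several real parameters. It also gives exact polynomial-time PCA, at fixed rank and treewidth, for every family of supports definable in monadic second-order logic.

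## 1 Introduction

Restricting the support of a principal component makes it easier to interpret and harder to compute. A standard response is to exploit low rank. Suppose that the empirical covariance, or an approximation to it, is $\widehat\Sigma=VV^\top$, where $V\in\mathbb Q^{p\times r}$ has rows $v_1,\dots,v_p$. Under a cardinality constraint, an optimal support can be found among $O(p^r)$ candidates (Asteris et al., 2014).

**Graph Path PCA.** Asteris et al. (2015) let a graph specify the admissible supports. Let $G$ be a directed acyclic graph (DAG) on the $p$ variables, with source $S$ and terminal $T$. Write $\mathcal P(G)$ for its nonempty set of $S$–$T$ paths, and $\mathcal X(G)$ for the unit vectors whose support is contained in such a path. The problem is

$$
\max_{x\in\mathcal X(G)}x^\top\widehat\Sigma x
=\max_{\|c\|_2=1}\ \max_{\pi\in\mathcal P(G)}\ \sum_{i\in\pi}(v_i^\top c)^2 .\tag{1}
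$$

The identity holds because both sides equal $\max_\pi\lambda_{\max}\big(\sum_{i\in\pi}v_iv_i^\top\big)$.

For fixed $c\in\mathbb R^r$, the inner maximization is a longest path problem. Let $\pi(c)$ be its solution, with ties resolved in favor of larger $\sum_{i\in\pi}2^i$. The *candidate set*

$$
\mathcal C(G,V)=\{\pi(c):c\in\mathbb R^r\}
$$

contains an optimal path for (1). Asteris et al. (2015) sample from this set and obtain an approximate solution.

*When can all candidates be listed?* In sparse PCA the best support depends only on the order of the $p$ numbers $(v_i^\top c)^2$, so one hyperplane arrangement identifies every candidate. A longest path depends on comparisons among exponentially many sums. This difficulty is present even in series-parallel graphs, and in layer graphs with a few vertices per layer.

**Our Contributions:**

1. For treewidth at most $w$, we prove $|\mathcal C(G,V)|\le p^{O(r\log w)}$ and give a matching construction (Theorems 1 and 2). In particular, the count is polynomial for every fixed rank and treewidth.
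2. For $k$ layers of at most $w$ vertices, with arbitrary edges between consecutive layers, we prove $|\mathcal C(G,V)|\le f(w)^r k^{O(r)}$ (Theorem 3). This applies to the layer graphs of Asteris et al. (2015).
3. We solve (1) exactly within these bounds (Theorem 4). Unless FPT = W[1], no algorithm can remove treewidth from the exponent (Theorem 1).
4. Asteris et al. (2015) ask which graph-induced supports beyond paths are tractable. At fixed rank and treewidth, all families definable in monadic second-order logic are (Theorem 5).

**Related Work.** Exact fixed-rank algorithms for other variants of sparse PCA appear in Del Pia (2023) and Han et al. (2026). Wang et al. (2023) study statistical and average-case limits for paths through completely connected layers.

Counting candidates is a parametric path problem. With one linear parameter, the worst-case count on general DAGs is $p^{\Theta(\log p)}$ (Gusfield, 1980; Carstensen, 1983; Mulmuley & Shah, 2001). Gajjar & Radhakrishnan (2019) extend the lower bound to planar graphs. For treewidth $w$ they report a one-parameter bound $p^{O(w)}$, and superpolynomial examples when $w=\omega(\log p)$. Barth et al. (2022) give quasi-polynomial bounds for any fixed number of parameters. A standard arrangement argument, applied to each round of repeated squaring, gives $p^{O(r\log p)}$. We claim no novelty for that case of Theorem 2.

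Polynomial bounds are known with *one* parameter for bounded treewidth (Fernández-Baca & Slutzki, 1994), and for planar projections of the Newton polytopes of monotone formulas (Hrubeš & Yehudayoff, 2021). One parameter corresponds to rank two. The multiparameter bounds of Pachter & Sturmfels (2004) rely on small integer coefficients. For arbitrary data of rank at least three, we know of no earlier polynomial bound for general series-parallel graphs. To our knowledge, Theorem 3 is new even with one parameter.

## 2 Graph Width – Candidate Complexity

Treewidth and pathwidth refer to the underlying undirected graph. Logarithms are binary, and constants in $O(\cdot)$ are absolute unless indicated.

**Weights.** Give vertex $i$ the weight $\big((v_i^\top c)^2,\,2^i\big)$. These pairs are added coordinatewise and ordered lexicographically. The weight of a path is the sum over its vertices other than the first, so it is additive under concatenation. The heaviest path between two vertices is unique. Comparing two given sums of weights takes one test of the form "$g(c)\ge0$?", where $g$ has degree at most two.

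### 2.1 Lower bound

**Theorem 1 (Lower bound).**

*(a) Let $r\ge2$, $w\ge16$ and $p\ge(rw)^4$. There are a DAG $G$ on $p$ vertices, of treewidth at most $w$, and $V\in\mathbb Q^{p\times r}$ with*
$$|\mathcal C(G,V)|\ge p^{\frac{r-1}{4}\log\lfloor w/8\rfloor}.$$

*(b) For $r=2$, deciding whether the value of (1) is at least a given integer is W[1]-hard when parameterized by treewidth.*

Both parts use the following gadget. It adapts the recursion of Carstensen (1983) and Mulmuley & Shah (2001). Their recursion widens at every level. We split the widened copy into two parallel copies, which keeps the treewidth fixed.

**Lemma 1 (Gadget).** *Let $B\ge2$, $m\ge0$ and $D=\{0,\dots,B-1\}$. In time polynomial in $B$ and $2^m$, one can construct distinct rationals $Z(z)$, $z\in D^m$, and a DAG $H_m$ with inputs and outputs indexed by $D$. Its edge costs are rational polynomials in $\lambda$ of degree at most two, and:*

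1. *$H_m$ has $2B\,4^m$ vertices and at most $2B^24^m$ edges. It has a tree decomposition with bags of size at most $8B$, one of which contains all inputs and outputs.*
2. *Every input–output path costs $(\lambda-a)^2+b$ with $b\ge0$. Those with $b=0$ form a family $P(s,z)$, $s\in D$, $z\in D^m$. The path $P(s,z)$ joins input $s$ to output $s$ and has $a=Z(z)$.*
3. *Some edges carry tags. The set of tags on $P(s,z)$ is $\{(i,z_i):1\le i\le m\}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* We first convert edge costs into data. Suppose each edge $uv$ of a DAG carries a symmetric $r\times r$ matrix $Q_{uv}$. Let $\tau$ be a topological numbering. For a large integer $M$, every matrix

$$R_{uv}=M(\tau(v)-\tau(u))I-Q_{uv}$$

is diagonally dominant with positive diagonal. Write it as a sum of outer products $yy^\top$. Subdivide $uv$ with one new vertex per summand, and use $y$ as its row of $V$. Original vertices receive zero rows. Subdivision preserves any treewidth bound of at least two. With $\Lambda=M(\tau(T)-\tau(S))$, every $S$–$T$ path satisfies

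$$
\sum_{i\in\pi}(v_i^\top c)^2=\Lambda\|c\|_2^2-\sum_{uv\in\pi}c^\top Q_{uv}c,\tag{2}
$$

where the last sum runs over original edges.

(a) Set $B=\lfloor w/8\rfloor$ and $m=\lceil(\log p)/4\rceil$. Join $r-1$ copies of $H_m$ in series, each entered at input $0$ and left at output $0$. Write $c=(c_0,\dots,c_{r-1})$. In copy $j$, replace each edge cost $q(\lambda)$ by the quadratic form $c_0^2q(c_j/c_0)$.

Apply the conversion with $r$ real vectors per edge. The number of vertices is at most

$$(r-1)(2B+2rB^2)4^m\le 8r^2B^2\sqrt p\le p,$$

and we pad with isolated vertices.

Choose any $z^{(1)},\dots,z^{(r-1)}\in D^m$, and put $c=(1,Z(z^{(1)}),\dots,Z(z^{(r-1)}))$. The concatenation of the paths $P(0,z^{(j)})$ has cost zero, and every other path has positive cost. By (2), this gives $B^{m(r-1)}$ distinct candidates. Their optimality is a finite set of strict inequalities, so it survives a sufficiently close rational approximation of $V$.

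(b) We reduce from Multicolored Clique with $\kappa$ colors, which is W[1]-hard (Fellows et al., 2009). We may assume that every pair of colors is joined by an edge. After padding, identify each color class with $\{0,1\}^m$, where $2^m$ is less than twice the number of vertices. Set $B=2^\kappa$. A word $z\in D^m$ encodes one vertex of each color: bit $\alpha$ of $z_i$ is bit $i$ of the vertex of color $\alpha$.

For an edge $uv$ between colors $\alpha$ and $\beta$, take a copy of $H_m$ from input $0$ to output $0$. Delete each edge tagged $(i,j)$ unless bits $\alpha,\beta$ of $j$ equal $u_i,v_i$. The path $P(0,z)$ survives exactly when $z$ selects $u$ and $v$. Join the copies for each color pair in parallel, and join the color pairs in series. The treewidth is less than $8B$.

Homogenize the costs as in (a). An $S$–$T$ path has total cost

$$\sum_{\{\alpha,\beta\}}\big[(c_1-a_{\alpha\beta}c_0)^2+b_{\alpha\beta}c_0^2\big].$$

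This vanishes at some unit vector exactly when all $b_{\alpha\beta}$ vanish and all $a_{\alpha\beta}$ agree. In that case the path uses the same word $z$ throughout, and $z$ encodes a clique. Conversely, every multicolored clique gives such a path. By (2), the optimum reaches $\Lambda$ if and only if a multicolored clique exists.

To obtain exact integer data, clear denominators before the conversion. A diagonally dominant integer matrix with positive diagonal is a nonnegative integer combination of the outer products of $e_0$, $e_1$ and $e_0\pm e_1$. An $\ell$-bit nonnegative integer is a sum of at most $2\ell$ squares, by its binary expansion. The reduction therefore takes time polynomial in $2^\kappa$ and the size of the input graph. ∎

### 2.2 Upper bound

**Theorem 2 (Upper bound).** *If $G$ has treewidth at most $w$, where $w\ge2$, then $|\mathcal C(G,V)|\le p^{O(r\log w)}$ for every $V\in\mathbb R^{p\times r}$.*

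A divide-and-conquer algorithm combines the solutions of two subproblems. Multiplying their numbers of outcomes would square the bound at every level. To avoid this, we track the *joint* outcomes of $r$ subproblems. In $\mathbb R^r$, the count for any number of subproblems can be reduced to the count for $r$ of them. Weibel (2012) proves a relation of this kind for faces of Minkowski sums. We need a version for curved cells that can be iterated through adaptive computations.

**Procedures.** A *test* asks whether $g(c)\ge0$, for a polynomial $g$ of degree at most two on $\mathbb R^r$. Distinct tests may use the same polynomial. A *procedure* consists of finitely many tests and a set of *runs*. A run assigns answers to some of the tests, and every complete assignment must extend exactly one run. Thus each input $c$ selects one run, and any two runs disagree on some test.

We combine procedures in two ways, always keeping their sets of tests disjoint.

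- In a *parallel* composition, a run consists of one run of each member.
- In a *sequential* composition, a procedure $A$ is followed by a procedure $B_\sigma$ that may depend on the run $\sigma$ of $A$. A run consists of $\sigma$ and a run of $B_\sigma$.

A *margin* assigns numbers $\alpha_g>\beta_g$ to each test $g$. It is *generic* if no point satisfies more than $r$ of the equations $g(c)=\alpha_g$ and $g(c)=\beta_g$. The *cell* of a run is the set defined by $g(c)\ge\alpha_g$ for its positive answers and $g(c)\le\beta_g$ for its negative answers. Cells are closed and pairwise disjoint.

A *face* is a pair $(\sigma,E)$, where $\sigma$ is a run and $E$ is a set of its constraints that all hold with equality at some point of its cell. The set $E$ may be empty, but the cell may not. Under a generic margin, $|E|\le r$.

A class of procedures has *complexity* at most $t$ if every parallel composition of at most $r$ members, with repetition allowed, has at most $t^r$ faces under every generic margin. We include the procedure with no tests in every class.

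**Lemma 2 (Counting).** *Let the classes $\mathcal A$ and $\mathcal B$ have complexities at most $t$ and $t'$.*

1. *For each member of $\mathcal A$, at most $t^r$ runs are selected by inputs $c\in\mathbb R^r$.*
2. *Procedures with at most one test have complexity at most $4$.*
3. *Sequential compositions of a member of $\mathcal A$ with members of $\mathcal B$ have complexity at most $tt'$.*
4. *Parallel compositions of at most $K$ members of $\mathcal A$ have complexity at most $17Kt$.*

*Proof.* (1) Choose a witness input for each selected run. Let $\eta>0$ be smaller than the absolute value of every negative test value at a witness. Draw all $\alpha_g\in(-\eta/2,0)$ and $\beta_g\in(-\eta,-\eta/2)$ independently and uniformly. The image of a polynomial map $\mathbb R^r\to\mathbb R^{r+1}$ has measure zero, so the margin is almost surely generic. Each witness lies in the cell of its run $\sigma$, so $(\sigma,\emptyset)$ is a face.

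(2) Each test has two answers, and its constraint either belongs to $E$ or does not.

(3) Consider a face of at most $r$ such compositions. It restricts to a face of their first stages, for which there are at most $t^r$ choices. This determines the second-stage procedures. The restriction to those is again a face, with at most $(t')^r$ choices.

(4) At most $r$ such compositions contain $N\le rK$ members of $\mathcal A$ altogether. Given a face $(\sigma,E)$, choose a maximal $E'\supseteq E$ for which $(\sigma,E')$ is a face. Let $Y\subseteq\mathbb R^r$ be the set where the constraints in $E'$ hold with equality.

The intersection of $Y$ with the cell of $\sigma$ is nonempty and closed. By maximality, every other constraint of $\sigma$ is strict throughout this intersection. The intersection is therefore also open in $Y$, so it contains a connected component of $Y$. Since cells are disjoint, that component determines $\sigma$.

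We can consequently recover $(\sigma,E)$ from the following data.

- A set of $\min(r,N)$ members containing all tests of $E'$. There are at most $\binom{rK}{r}\le(eK)^r$ choices.
- The restriction of $(\sigma,E')$ to those members. It is a face, so there are at most $t^r$ choices. It determines $E'$ and $Y$.
- A component of $Y$. The common zero set of polynomials of degree at most two in $\mathbb R^r$ has at most $2\cdot3^{r-1}$ components (Milnor, 1964).
- The subset $E\subseteq E'$, with at most $2^r$ choices.

The product is at most $(6eKt)^r\le(17Kt)^r$. ∎

A *formula* is a binary tree of $\max$ and $+$ gates. Each leaf holds a weight whose first coordinate has degree at most two in $c$ and whose second coordinate is constant. The *size* is the number of leaves. A *term* is a sum of leaves obtained by keeping one argument of each maximum and both arguments of each sum. The formula evaluates to its heaviest term.

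**Lemma 3 (Formulas).** *A heaviest term of a formula of depth at most $h$ can be found with complexity at most $136^h$. For formulas of size at most $s$, complexity $s^{O(1)}$ suffices.*

*Proof.* Evaluate the two subformulas in parallel. Their runs determine their winning terms, so at most one further test is needed. By Lemma 2, each level multiplies the complexity by at most $34\cdot4$.

For the second claim, use the balancing argument of Brent (1974). Choose a subformula $F'$ with between one third and two thirds of the leaves. By distributivity, the formula has the same terms as $\max(A+F',B)$, where each of $A,B$ uses only the remaining leaves, at most once each, and may be absent. Recursing gives depth $O(\log s)$. ∎

*Proof of Theorem 2.* There is a rooted binary tree decomposition of height $O(\log p)$ with bags of size $O(w)$ (Bodlaender & Hagerup, 1998). Add $S,T$ to every bag. Let $B_t$ be the bag of node $t$, and $U_t$ the union of the bags in its subtree.

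For $u,v\in B_t$, define formulas $F_h(t,u,v)$ as follows. Set $F_h(t,u,u)=0$. For $u\ne v$, set $F_0(t,u,v)=-\infty$ and

$$
F_h(t,u,v)=\max_{y\ne z\in B_t}\big[F_{h-1}(t,u,y)+M_{h-1}(t,y,z)+F_{h-1}(t,z,v)\big].
$$

Here $M_{h-1}(t,y,z)$ is the maximum of the weight of the edge $yz$, if it exists, and of $F_{h-1}(t',y,z)$ over the children $t'$ whose bags contain $y,z$. Expressions equal to $-\infty$ are pruned. Since $G$ is acyclic, every term is a $u$–$v$ path.

We claim that every $u$–$v$ path in $U_t$ with fewer than $2^j$ edges is a term whenever $h\ge\operatorname{height}(t)+j$. Induct on $\operatorname{height}(t)+j$; paths with no edges are immediate.

Cut the path at its vertices in $B_t$, and take the piece, from $y$ to $z$, that contains a middle edge. The parts before and after it have fewer than $2^{j-1}$ edges, so induction applies to them. If the piece is a single edge, it is a term of $M_{h-1}$. Otherwise its interior is connected and avoids $B_t$. The piece then lies in $U_{t'}$ for one child $t'$, with $y,z\in B_{t'}$, and induction applies to it as well. This proves the claim.

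At the root, $h=O(\log p)$ therefore captures all $S$–$T$ paths. Each increment of $h$ adds $O(\log w)$ levels of binary gates. Lemmas 2 and 3 give at most $136^{O(r\log p\log w)}$ winning paths. ∎

### 2.3 Layer graphs

Suppose $G$ has layers $\mathcal L_0=\{S\},\mathcal L_1,\dots,\mathcal L_k,\mathcal L_{k+1}=\{T\}$, with edges only from each layer to the next. A $(p,k,d)$-layer graph in the sense of Asteris et al. (2015) has this form, with layers of size $(p-2)/k$.

**Theorem 3 (Layer graphs).** *There is a computable function $f$ such that, if $k\ge2$ and all layers have at most $w$ vertices, then*
$$|\mathcal C(G,V)|\le f(w)^r\,k^{O(r)}.$$

The order of the exponent is optimal already for $w=2$. Take completely connected layers indexed by $(i,j)$, for $1\le i\le r-1$ and $1\le j\le q$, and give the two vertices of layer $(i,j)$ the rows $e_i$ and $je_0$. There are $k=q(r-1)$ layers and at least $(q+1)^{r-1}$ candidates.

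The proof uses a rigidity property. If heaviest paths occupy every vertex of a long layered graph, they almost always follow matchings that can be computed locally. Call the edges between two consecutive layers a *step*.

**Lemma 4 (Few deviations).** *Let $H$ have $\rho$ vertices per layer, at most $K$ steps, and edge weights for which heaviest paths are unique. At each step fix a heaviest perfect matching, or the empty matching if no perfect matching exists. Call all other edges deviations, and put $\delta=\rho^4\rho!$.*

1. *If a set of heaviest paths from the first layer to the last covers every vertex, then each of its members has at most $\delta$ deviations.*
2. *For $u$ in the first layer and $v$ in the last, there is a formula of size at most $4K^2(\rho+1)^\delta$ whose terms are $u$–$v$ paths and include all those with at most $\delta$ deviations. Its structure depends only on $H$ and the matchings.*

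*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* For an interval $I$ of layers, let $\operatorname{table}(I)$ list the heaviest path for each connected pair of vertices in its first and last layers. Let $\operatorname{waist}(I)$ be the minimum, over layers of $I$, of the number of vertices visited by these paths.

Subpaths of heaviest paths are heaviest. Hence $J\subseteq I$ implies $\operatorname{waist}(J)\ge\operatorname{waist}(I)$. We use induction on the waist, in the spirit of the factorization forests of Simon (1990).

To *merge* lists of paths on adjacent intervals, keep the heaviest concatenation for each pair of endpoints. This takes at most $w^3$ tests. Merging two tables gives the table of their union.

Fix an integer $K\ge2$, to be chosen below. We define a procedure $\operatorname{Solve}(I,\rho)$ that returns a list of paths across $I$, at most one per pair of endpoints. The list must equal $\operatorname{table}(I)$ whenever $\operatorname{waist}(I)\ge\rho$.

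If $I$ is one step, return its edges. If $\rho>w$, return the empty list. Otherwise let $j$ be minimal such that $I$ has at most $K^j$ steps. Split $I$ into at most $K$ consecutive blocks of at most $K^{j-1}$ steps. The description below assumes $\operatorname{waist}(I)\ge\rho$. On other inputs the same instructions are followed, and the empty list is returned if one cannot be carried out.

1. In parallel, call $\operatorname{Solve}(\cdot,\rho)$ on every block and $\operatorname{Solve}(J,\rho+1)$ on every union $J$ of consecutive blocks. The first group of calls returns the tables of the blocks.

2. In parallel, merge the list returned for each $J$ with the table of the next block, if there is one.

3. Scan $I$ from left to right, without further tests. Start with the first unused block $J$, whose table is known. While $\operatorname{waist}(J)>\rho$ and another block remains, append that block. The enlarged table is available from stage 2, because $\operatorname{Solve}(J,\rho+1)$ was correct. Repeating this splits $I$ into intervals $J_1,\dots,J_m$ with known tables, where $\operatorname{waist}(J_i)=\rho$ for $i<m$.

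4. In parallel, merge the tables of $J_i$ and $J_{i+1}$ for all $i<m$. If $m\le2$, the table of $I$ is now known; return it. Otherwise, for each $i<m$, choose a layer in which $\operatorname{table}(J_i)$ visits a set $N_i$ of exactly $\rho$ vertices. Form a graph $H$ with layers $N_1,\dots,N_{m-1}$. Its edges from $N_i$ to $N_{i+1}$ are the distinct subpaths of $\operatorname{table}(J_i\cup J_{i+1})$ between those layers, with their weights. These subpaths have length zero if the two chosen layers coincide.

5. In parallel, find the matchings of Lemma 4 in $H$.

6. In parallel, evaluate the formulas of Lemma 4 for all pairs in $N_1\times N_{m-1}$, using Lemma 3.

7. Merge the results with the initial segments of $\operatorname{table}(J_1)$ ending in $N_1$, and with the final segments of $\operatorname{table}(J_{m-1}\cup J_m)$ starting in $N_{m-1}$.

*Correctness.* The graph $H$ has at most one edge between any two vertices, and distinct paths in $H$ with the same endpoints represent distinct paths in $G$. Its heaviest paths are therefore unique.

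Each $P\in\operatorname{table}(I)$ restricts to a member of $\operatorname{table}(J_i\cup J_{i+1})$ for every $i$. Its part between $N_1$ and $N_{m-1}$ is thus a heaviest path of $H$. These parts cover every $N_i$, since $\operatorname{waist}(I)\ge\rho=|N_i|$. By Lemma 4, each is a term of the corresponding formula. Stage 6 finds it, and stage 7 recovers $P$.

*Complexity.* Let $t_h$ bound the complexity of the class of calls with $j+w+1-\rho\le h$. Every recursive call lowers this quantity, and the base cases make no tests. Stage 1 makes at most $2K^2$ calls, so its complexity is at most $34K^2t_{h-1}$.

Each of stages 2, 4, 5 and 7 consists of at most $K^2$ parallel procedures, whose numbers of tests are bounded in terms of $w$. Stage 6 evaluates at most $w^2$ formulas of size at most $4K^2(w+1)^{w^4w!}$. Lemmas 2 and 3 give

$$t_h\le K^Cf_0(w)\,t_{h-1},$$

for an absolute constant $C$ and a computable integer $f_0(w)\ge2$, both independent of $K$.

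Take $K=f_0(w)$. On the full interval with $\rho=1$, the procedure returns $\pi(c)$ for every $c$. Its complexity is at most

$$K^{(C+1)(\log_K(k+1)+w+1)}=f(w)(k+1)^{C+1},\qquad f(w)=f_0(w)^{(C+1)(w+1)}.$$

Lemma 2(1) completes the proof. ∎

## 3 Algorithmic approaches

### 3.1 Exact enumeration

**Theorem 4.** *Let $L$ be the bit length of the input. An optimal path for (1) can be found deterministically in time $p^{O(r\log w)}L^{O(1)}$ on graphs of treewidth at most $w$, where $w\ge2$. On graphs with $k\ge2$ layers of size at most $w$, the time is $(f(w)k)^{O(r)}L^{O(1)}$.*

The principal component is then a leading eigenvector of $\widehat\Sigma$ restricted to that path.

> **Algorithm 1: Enumerate and Compare**
>
> 1. Execute the procedure of Theorem 2 or 3 with $c$ symbolic, performing parallel parts in a fixed order.
> 2. At each test, explore every answer consistent with the previous answers for some $c\in\mathbb R^r$.
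> 3. Collect the paths returned by completed executions.
> 4. Output one maximizing $\lambda_{\max}\big(\sum_{i\in\pi}v_iv_i^\top\big)$.

*Proof.* The collected paths are exactly $\mathcal C(G,V)$, so the output is optimal. A tree decomposition of width $O(w\log w)$ can be found in polynomial time (Amir, 2010) and then balanced. This changes $\log w$ by only a constant factor.

Let $t$ be the complexity bound obtained from Lemma 2. Induction over its composition rules shows that an execution makes fewer than $t$ tests. There are at most $t^r$ completed executions, hence at most $t^{r+1}$ consistent partial executions.

Each consistency check involves at most $t$ quadratic inequalities in $r$ variables, with coefficients of bit length $L^{O(1)}$. Such a system can be decided in time $(2t)^{O(r)}L^{O(1)}$ (Renegar, 1992). The remaining work in each execution is polynomial in $t$ and $L$. Largest eigenvalues of rational symmetric matrices can be compared exactly in polynomial time, by root isolation. ∎

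### 3.2 Supports beyond paths

Monadic second-order (MSO) logic allows quantification over vertices, edges, and sets of either. It can express that a set $X$ is connected, is a rooted subtree, is independent, or is the union of a fixed number of paths. Fix such a property $\varphi(X)$ of nonempty vertex sets. Given rational penalties $\gamma_i$, consider

$$
\max\Big\{x^\top\widehat\Sigma x-\sum_{i\in X}\gamma_i:\ \|x\|_2=1,\ \operatorname{supp}(x)\subseteq X,\ \varphi(X)\Big\}.\tag{3}
$$

**Theorem 5.** *On graphs of treewidth at most $w$, problem (3) is solvable exactly in time $p^{O_{\varphi,w}(r)}L^{O(1)}$. On graphs of pathwidth at most $w$, it is solvable in time $g(\varphi,w)^rp^{O(r)}L^{O(1)}$, for a computable function $g$.*

*Proof.* As in (1), it suffices to list, for every $c$, an admissible set maximizing $\sum_{i\in X}[(v_i^\top c)^2-\gamma_i]$, and to compare the listed sets. These weights have degree at most two, which is all that Sections 2.2 and 2.3 require.

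We use the standard translation of MSO properties into tree automata (Courcelle, 1990; Arnborg et al., 1991). Given a binary decomposition of bounded width, assign each vertex to one bag containing it. There is a deterministic bottom-up automaton that accepts exactly the sets satisfying $\varphi$. Its transition at a node reads the children's states and which of the assigned vertices belong to $X$. Its number of states is bounded by a computable function of $\varphi$ and the width.

The best weight attaining a state is a maximum of boundedly many sums of the children's values and a local weight. On a balanced decomposition, this recurrence unfolds into a formula of depth $O_{\varphi,w}(\log p)$. Apply Lemma 3 and Algorithm 1.

A path decomposition of width $w$ with at most $p$ bags can be found in linear time for fixed $w$ (Bodlaender, 1996). On it, accepting runs of the automaton are the paths of a layer graph whose vertices are pairs of a state and a local choice. The layer size depends only on $\varphi$ and $w$. Apply the procedure of Theorem 3 and Algorithm 1. ∎

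Being the vertex set of an $S$–$T$ path is an MSO property. Thus rank-two Graph Path PCA is fixed-parameter tractable in pathwidth, while Theorem 1(b) makes it W[1]-hard in treewidth. Belmonte et al. (2020) proved such a separation for Grundy coloring.

## 4 Conclusions

Exact fixed-rank PCA remains polynomial under path constraints, and under all MSO constraints, when the graph has bounded treewidth. For paths, the exponent of the candidate count has order $r\log w$ in treewidth $w$, and order $r$ for any fixed layer size. With linear weights, Lemmas 2 and 3 also show that every $r$-dimensional projection of the Newton polytope of a monotone formula of size $s$ has $s^{O(r)}$ vertices.

These results concern worst-case complexity. The constants in the exponents are not optimized, and $f$ grows very quickly. Theorem 5 permits a sparsity penalty, but it does not cover a constraint $|X|\le k$ with $k$ given in the input. We leave that case open.

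## A Proof of Lemma 1 – Gadget

Put $\varepsilon_0=1/B$ and $\varepsilon_i=\varepsilon_{i-1}^2/(100B)$. Define

$$Z(z)=\sum_{i=1}^m z_i\varepsilon_i,\qquad \theta_m=\sum_{i=1}^m\varepsilon_i.$$

Then $B^2\theta_m\le1$. Distinct words in $D^m$ have values at least $\varepsilon_m$ apart. This is clear if they first differ at position $m$. If they first differ at $i<m$, the distance is at least $\varepsilon_i-2B\varepsilon_{i+1}\ge\varepsilon_i/2\ge\varepsilon_m$.

We maintain three additional properties:

- Every input–output path has $a\in[0,B\theta_m]$.
- Every such path outside the family $P(s,z)$ has $b\ge\varepsilon_m^2/4$.
- There are nonnegative edge labels $\mu,\nu$ whose sums along $P(s,z)$ are $sZ(z)$ and $Z(z)$, respectively. The sum of $\mu$ along any path is at most $B^2\theta_m$.

For $m=0$, join input $s$ to output $s$ by an edge with cost $\lambda^2$ and zero labels.

**Construction.** Write $\varepsilon=\varepsilon_{m+1}$. Take four copies of $H_m$, called *first*, *low*, *high* and *last*, and divide their costs by three. Index the inputs and outputs of low by $0,\dots,B-1$, and those of high by $B,\dots,2B-1$. These two copies form the *middle*. The new inputs are those of first, and the new outputs are those of last.

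For $s,j\in D$, join output $s$ of first to middle input $s+j$, and middle output $s+j$ to input $s$ of last. Give both edges the tag $(m+1,j)$ and the cost

$$\varepsilon^2j^2/2-\varepsilon j\lambda.$$

Finally, add $-\varepsilon\mu$ to the edge costs in first and last, $2\varepsilon\mu$ in low, and $2\varepsilon(\mu+B\nu)$ in high.

**Costs.** An input–output path crosses three copies and two new edges, with tags $(m+1,j)$ and $(m+1,j')$. Its cost is a monic quadratic with

$$a=(a_1+a_2+a_3)/3+\varepsilon(j+j')/2\in[0,B\theta_{m+1}]\subseteq[0,1].$$

Suppose first that all three pieces have the form $P(\cdot,z)$ for the same word $z$. Their indices are $s$, $y=s+j$ and $s'=y-j'$. With $Z=Z(z)$, the labels contribute $\varepsilon Z(2y-s-s')=\varepsilon Z(j+j')$. The total cost is

$$\Big(\lambda-Z-\varepsilon\frac{j+j'}2\Big)^2+\frac{\varepsilon^2(j-j')^2}{4}.$$

If $j=j'$, then $s'=s$, and this path is $P(s,(z,j))$. It has the required cost and tags. If $j\ne j'$, then $b\ge\varepsilon^2/4$.

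For every other path, either some piece has $b\ge\varepsilon_m^2/4$, or two pieces have values of $a$ at least $\varepsilon_m$ apart. In both cases the inherited costs sum to at least $\varepsilon_m^2/12$ for every $\lambda$. At the new minimizer $a\in[0,1]$, the added terms are at least $-2B\varepsilon-2\varepsilon\ge-3B\varepsilon$. Hence

$$b\ge\varepsilon_m^2\Big(\frac1{12}-\frac3{100}\Big)\ge\frac{\varepsilon^2}{4}.$$

**Labels and size.** Keep the old labels on first. On the edge leaving its output $s$ with tag $(m+1,j)$, put $\mu=\varepsilon sj$ and $\nu=\varepsilon j$. Set all other labels to zero. This restores the label properties.

The vertex count quadruples, and the edge counts satisfy $E_{m+1}=4E_m+2B^2$. For the tree decomposition, create a bag containing the $8B$ inputs and outputs of the four copies, and attach their distinguished bags to it. All numbers have bit length $O(2^m\log B)$, which gives the stated construction time. ∎

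## B Proof of Lemma 4 – Few Deviations

(1) The covering set has at most $\rho^2$ members, one for each pair of endpoints. By uniqueness, two members that share two vertices also share the subpath between them.

Call a step *special* if some two members meet at exactly one of its two layers. Each pair accounts for at most two special steps. There are therefore fewer than $\rho^4$ special steps, and they divide the remaining steps into at most $\rho^4$ stretches.

At a nonspecial step, the edges used by the members form a perfect matching, because every vertex is covered and no paths merge or split. Within a stretch, these matchings form $\rho$ disjoint *strands*. Each strand is a subpath of a member, so it is the unique heaviest path between its endpoints.

Suppose that in one stretch the used matching differs from the fixed heaviest matching at $\rho!$ steps. At the $i$th of these steps, the fixed matching induces a permutation $\tau_i$ of the strands. Among the $\rho!+1$ prefix products, two coincide. Thus

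$$\tau_j\tau_{j-1}\cdots\tau_{i+1}=\mathrm{id}\quad\text{for some }0\le i<j\le\rho!.$$

Replace the used matching by the fixed one at these $j-i$ steps. The result is a different collection of $\rho$ paths, with the same pairs of endpoints and at least the same total weight. This contradicts the unique optimality of the strands.

Each stretch therefore contains at most $\rho!-1$ steps at which a member can deviate. Adding the special steps gives fewer than $\rho^4\rho!$ deviations.

(2) For at most $2^h$ steps and an allowance of $d$ deviations, we construct a formula of size at most $4^h(\rho+1)^d$. A leaf may hold the weight of an entire fixed path. If $d=0$ or there is only one step, at most one path qualifies, and one leaf suffices.

Otherwise split the steps into two halves, and take the maximum of three kinds of expression.

- If the second half has no deviations, it is determined by $v$ and forms one leaf. Use the formula with allowance $d$ on the first half.
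- Treat symmetrically the case in which the first half has no deviations.
- For each of the $\rho$ middle vertices, add the formulas with allowance $d-1$ for the two halves.

Omit any expression that has no paths. These expressions cover every path with at most $d$ deviations, and all their terms are $u$–$v$ paths. Their total size is at most

$$2\cdot4^{h-1}(\rho+1)^d+2+2\rho\,4^{h-1}(\rho+1)^{d-1}\le4^h(\rho+1)^d.$$

Taking $h=\lceil\log K\rceil$ and $d=\delta$ completes the proof. ∎
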